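# Decentralized Convex Optimization with Almost Optimal Local Hessian Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider $m$ agents that minimize an average of convex functions with $L$-Lipschitz Hessians over a network with spectral gap $\alpha$. Let $Q=LD^3/\epsilon$, where $D$ bounds the initial distance to a solution and $\epsilon$ is the accuracy. We propose an algorithm that uses $Q^{2/7}/\sqrt\alpha$ communication rounds, $m+m^{5/7}Q^{2/7}$ local first-order calls and only $m+Q^{2/7}$ local Hessians, up to a factor $(mQ)^{o(1)}\log d$. The number of agents thus enters the Hessian complexity additively, whereas a method that pairs every gradient with a Hessian needs $\Omega(m^{5/7}Q^{2/7})$ of them. More generally, for every Hessian budget, the algorithm is almost optimal in communication rounds and total oracle calls at the same time. The matching lower bounds hold for randomized zero-respecting algorithms.

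## 1 Introduction

We study the problem

$$\min_{x\in\mathbb R^d} f(x)\triangleq\frac1m\sum_{i=1}^m f_i(x),\tag{1.1}$$

where $f_i$ is convex, has an $L$-Lipschitz Hessian, and is accessible only to agent $i$ of a connected network. No bound on the Hessians themselves is assumed.

For first-order methods, the optimal numbers of communication rounds and of parallel gradient steps are known [11, 16]. The KNOT paper [2] argued that one should also count the total number of local gradient calls. It used Katyusha-type variance reduction [3] to make this count and the communication nearly optimal together; see also [13]. It closed by asking for second-order methods with fewer local Hessian calls.

For a single function, the optimal number of second-order iterations is $\Theta(Q^{2/7})$ [4, 6, 10, 14]. Running these methods on a network costs $mQ^{2/7}$ local Hessians. Consensus-based cubic Newton methods have communication complexity of order $\epsilon^{-1/3}$, up to logarithms [1].

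Two recent lines of work save Hessians on a single machine. The first samples components. Tsedenov and Kovalev [18] obtained $\tilde{\mathcal O}(m+m^{6/7}Q^{2/7})$ second-order calls under average smoothness. Zhang, Chen, Li and Zhang [20] obtained near-optimal complexity under the individual assumptions used here. In that model every call includes a Hessian.

The second line reuses the Hessian of a single function for $k$ iterations [7]. Zhang, Chen, Liu and Zhang [21] showed that the iteration complexity is then $\tilde\Theta(k+k^{1/7}Q^{2/7})$, so reuse costs extra iterations. This leaves the following question.

*How many local Hessians does a network need in order to be optimal in both communication and total oracle calls?*

We show that the answer is $m+Q^{2/7}$, up to subpolynomial factors: one Hessian per agent, plus one per iteration for the whole network. Our Budgeted RAdIally averaged Decentralized method (BRAID) also attains the optimal trade-off for every smaller budget. Table 1 gives the comparison.

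**Table 1.** Complexities for problem (1.1). Here $N\ge m$ is a Hessian budget and $\nu=\max\{Q^{2/7},Q^{1/3}N^{-1/6}\}$. Logarithmic factors are omitted, and for BRAID so is a factor $(mQ)^{o(1)}$.

| Methods | # Local Hessians | # All Local Calls | # Communication |
|---|---|---|---|
| [6, 10, 14] with exact averaging | $mQ^{2/7}$ | $mQ^{2/7}$ | $Q^{2/7}/\sqrt\alpha$ |
| Variance-reduced Newton [18] | $m+m^{6/7}Q^{2/7}$ | $m+m^{6/7}Q^{2/7}$ | single machine |
| A Hessian in every call, as in [20] | $\Omega(m+m^{5/7}Q^{2/7})$ | $\Omega(m+m^{5/7}Q^{2/7})$ | single machine |
| BRAID, $N=m+Q^{2/7}$ | $m+Q^{2/7}$ | $m+m^{5/7}Q^{2/7}$ | $Q^{2/7}/\sqrt\alpha$ |
| BRAID (Theorem 1) | $N$ | $m+m^{5/7}Q^{2/7}+m^{2/3}\nu$ | $\nu/\sqrt\alpha$ |
| Lower bounds (Theorem 3) | given $N$ | $m+m^{5/7}Q^{2/7}+m^{2/3}\nu$ | $\nu/\sqrt\alpha$ |

**Paper Organization.** Section 2 fixes the setting. Section 3 presents BRAID and its guarantees. Section 4 gives the lower bounds, and Section 5 concludes. The proofs are in the appendix.

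## 2 Preliminaries

A first-order call returns $f_i(x)$ and $\nabla f_i(x)$. A Hessian call returns $\nabla^2f_i(x)$. In one communication round, neighbors exchange vectors and matrices. Arithmetic is not counted.

**Assumption 1.** *Each $f_i$ is convex, and $\|\nabla^2f_i(x)-\nabla^2f_i(y)\|\le L\|x-y\|$ in operator norm for all $x,y$.*

**Assumption 2.** *The function $f$ has a minimizer $x^*$ with $\|x^0-x^*\|\le D$, and $Q\triangleq LD^3/\epsilon\ge1$.*

**Assumption 3.** *There is a symmetric matrix $W$ with $0\preceq W\preceq I$, $W\mathbf 1=\mathbf 1$ and $\alpha\triangleq1-\lambda_2(W)>0$, whose nonzero off-diagonal entries correspond to edges.*

Some Chebyshev polynomial in $W$ of degree $\mathcal O(\log(2m)/\sqrt\alpha)$ is within $1/(2m)$ of $\mathbf 1\mathbf 1^\top/m$. All its entries are positive, so its degree bounds the diameter. We fix a breadth-first spanning tree. An *exchange* is a broadcast from the root followed by an exact summation toward the root. It takes $\mathcal O(\log(2m)/\sqrt\alpha)$ rounds.

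A bar denotes the average over $i$. We write $A[v]=\|v\|_A^2=v^\top Av$. For $A\succeq0$, the matrix $A^{>\ell}$ keeps the eigenvalues above $\ell$ and sets the others to zero, and $A^{\le\ell}=A-A^{>\ell}$. The Bregman divergence is $B_g(x,y)=g(x)-g(y)-\langle\nabla g(y),x-y\rangle$. The letter $C$ denotes absolute constants.

For $\phi$ with $\nabla^2\phi\succeq M\succ0$ and minimizer $x_\phi$, define

$$\mathcal E_\phi(x)=\sqrt{2(\phi(x)-\min\phi)},\qquad \Gamma_\phi(x)=\langle\nabla\phi(x),x-x_\phi\rangle.$$

Then $\|x-x_\phi\|_M^2\le\mathcal E_\phi(x)^2\le2\Gamma_\phi(x)\le2\|\nabla\phi(x)\|_{M^{-1}}^2$. If $\phi'=\phi+\langle e,\cdot\rangle$, then

$$|\mathcal E_{\phi'}(x)-\mathcal E_\phi(x)|\le\|e\|_{M^{-1}}.\tag{2.1}$$

This follows from $\min\phi'\ge\phi'(x_\phi)-\frac12\|e\|_{M^{-1}}^2$, the Cauchy–Schwarz inequality and symmetry.

We use two standard sampling results.

**Proposition 1.** *Each of the following holds with probability at least $1-\zeta$, for $\zeta\le1/2$.*

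*(a) Let $\hat X$ be the average of $C(1+\lambda/\Lambda)\log(d/\zeta)$ i.i.d. matrices with $0\preceq X\preceq\lambda I$. Then $\mathbb EX\preceq2\hat X+\Lambda I$ and $\hat X\preceq2\mathbb EX+\Lambda I$.*

*(b) Given $C(1+\sigma^2/\varepsilon^2)\log(1/\zeta)$ i.i.d. vectors with second moment at most $\sigma^2$ in a Euclidean norm, the median-of-means estimator is within $\varepsilon$ of their mean.*

Part (a) is the matrix Chernoff bound [17] for $X+\Lambda I$, normalized by its mean. For part (b), see [9].

## 3 The Algorithm and Main Results

We rescale so that $L=1$. Let $\mathcal C$ be the class of convex functions with 1-Lipschitz Hessian.

### 3.1 Motivation

Variance-reduced Newton methods [23] estimate a Hessian by sampling its difference from a snapshot. These differences are indefinite, and their size is bounded through the distance to the snapshot. We rely on three other facts.

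1. Suppose a function in $\mathcal C$ is almost affine on a segment. Then its Hessian at an interior point cannot be much larger than at an endpoint, however long the segment is. Averaging along rays from the snapshot extends this bound to a whole sublevel set.
2. Such a one-sided bound lets us sample small positive semidefinite matrices. The sample size is then linear in the inverse accuracy, instead of quadratic.
3. The resulting estimate retains old curvature and may be too large. This is harmless, because the large eigenvalues contribute little along the direction to the minimizer.

We apply these facts recursively. The recursion uses accelerated proximal steps [12, 14] and nested snapshots [22]. Contraction toward an earlier point also appears in [3, 8].

### 3.2 The Algorithm

**Parameters.** Given a budget $N\ge m$, set

$$Z=16mQ,\quad h=\min\{N,Q^{2/7}\},\quad \nu=Q^{1/3}h^{-1/6},\quad \tau_0=\max\{2,h/m\},\quad \tau=e^{\Theta(\sqrt{\log Z\log\log Z})}.$$

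Let $J$ be the least integer with $\tau^{J-1}\ge3\nu/\tau_0$. For $0\le j\le J$, put

$$\nu_j=\tau^{J-1-j},\quad h_j=\frac{h}{\tau_0\tau^j},\quad K_j=c_2^{j+1},\quad \kappa_j=\beta\nu_j^2,\quad \beta=\max\Big\{m^{1/3},\,m^{3/7}\Big(\frac{h_0}{\nu_0}\Big)^{2/7},\,\frac m{\nu_0^2}\Big\}.$$

The constant $c_0\ge1$ comes from Lemma 5, and $c_1=10^4$. We choose $c_2$, $\tau$, $S=Z^{\Theta(1)}$, $n=\Theta(\log Z)$ and $\iota=\Theta(\log(dZ/\zeta))$ in this order, with sufficiently large absolute constants. Here $\zeta$ is the failure probability. In particular, $\tau\ge\max\{8,K_J\}$.

The definitions give

$$h_j\le\nu_j,\qquad h_j\le m\le\beta^3,\qquad \kappa_0\ge m,\qquad m\sqrt{h_0}\le\beta^2\nu_0,\qquad \kappa_j<m\ \Rightarrow\ mh_j\le\beta^3.\tag{3.1}$$

For the last two relations, combine $\beta^7\ge m^3(h_j/\nu_j)^2$ with $\beta\nu_0^2\ge m$ and with $\beta\nu_j^2<m$, respectively.

**Tasks.** A *level-$j$ task* has an objective $\phi=\bar g+q$. Agent $i$ can evaluate $g_i\in\mathcal C$, and $q$ is a quadratic with known Hessian $M$. The task includes a point $w$ at which $\nabla\phi(w)$ is known, and numbers $\Lambda,R>0$ such that

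$$\nu_j^2M\succeq\Lambda I,\qquad \mathcal E_\phi(w)\le R,\qquad R^2\le\Lambda^3h_j.\tag{T1}$$

Write $H_i=\nabla^2g_i(w)$, $\ell=\Lambda\max\{h_j,1\}$ and $\mathcal H=\frac1m\sum_iH_i^{>\ell}$. These matrices need not have been computed.

For $j=0$ we also require $\Gamma_\phi(w)\le R^2/2$. For $j\ge1$ the task instead carries a matrix $P$ and weights $\pi_i\ge1$ with

$$\mathcal H\preceq P\preceq K_j(\mathcal H+\nu_j^2M),\qquad P=K_J\nu_J^2M\ \text{ if }j=J,\tag{T2}$$

$$H_i\preceq\pi_i\kappa_jM,\qquad\bar\pi\le K_j.\tag{T3}$$

Roughly, a level-$j$ task with $j\ge1$ may spend $\nu_j$ exchanges and $h_j$ Hessians.

**Radial averaging.** For $0\le k\le n$, let $\theta_k=1-2^{-k-6}$ and $y_k(x)=w+\theta_k(x-w)$. Let the weights $\omega_k\propto8^{-k}$ sum to one, and put $\vartheta=\sum_k\omega_k\theta_k^2$. Define

$$G_i(x)=\sum_{k=0}^n\omega_kg_i(y_k(x)).$$

Then $G_i\in\mathcal C$. With $\sigma_k=1-\theta_k/\theta_{k+1}$ we have $y_k=\sigma_kw+(1-\sigma_k)y_{k+1}$. From function values, agent $i$ can compute

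$$\gamma_{ik}=\sigma_kg_i(w)+(1-\sigma_k)g_i(y_{k+1})-g_i(y_k),\qquad \delta_i(x)=c_0\Big(\sum_{k<n}\omega_k\gamma_{ik}\Big)^{1/3}+\omega_n\|x-w\|.$$

The number $\delta_i(x)$ certifies how much its Hessian may have grown.

**Acceleration.** For a function $\Phi$ with $\nabla^2\Phi\succeq M$ and $t\ge1$, define

$$\Psi_{c,t}=\Phi+\tfrac12(t\tau^2-1)\|\cdot-c\|_M^2,\qquad R_t=R\sqrt{t/\tau},\qquad r_0=R\tau^{-3/2}.$$

To *refine* $x$ for $\Psi_{c,t}$ means to replace it by a point with $\mathcal E_{\Psi_{c,t}}\le\eta R_t/(400\tau)$.

> **Algorithm 1** `Accelerate`$(\Phi,M,w,R,\tau,\eta)$
>
> 1. Set $\theta=1/(2\tau)$ and $x=z=w$.
> 2. Repeat the following $1+\lceil4\tau\log(4/\eta)\rceil$ times.
>    - Set $c=(x+\theta z)/(1+\theta)$, $x=c$ and $t=4S$. Refine $x$ for $\Psi_{c,t}$.
>    - While $t>1$: set $\xi=r_0/(8\|x-c\|_M+8r_0)$ and $t\leftarrow\max\{1,(1-\xi)t\}$, then refine $x$ for $\Psi_{c,t}$.
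>    - Set $z\leftarrow(1-\theta)z+\theta c-2\theta(\tau^2-1)(c-x)$.
> 3. Return $x$.

> **Algorithm 2** `Halve`(a level-$j$ task)
>
> 1. If $j=J$, return $w-M^{-1}\nabla\phi(w)$.
> 2. If $j=0$, compute every $H_i$, and set $P=\mathcal H$, $\pi_i=c_1$, $E=\kappa_0^{-1}\sum_iH_i^{>\beta\Lambda}$ and $\eta=1/(400S)$. Otherwise set $E=0$ and $\eta=1/4$.
> 3. Set $M^+=M+c_1^{-1}\big(E+P/(K_j\nu_j^2)\big)$, $U=M^+-\vartheta M$ and
> $$\Phi(x)=\sum_k\omega_k\phi(y_k(x))+\tfrac12U[x-w].$$
> 4. Let $x=$ `Accelerate`$(\Phi,M^+,w,R,\tau,\eta)$. To refine, start with $\varrho=R_t/2$. While $\varrho>\eta R_t/(400\tau)$, set $x\leftarrow$ `Halve`(`Build`$(c,t,x,\varrho)$) and $\varrho\leftarrow3\varrho/4$.
> 5. Return $y_0(x)$.

The function $\Phi$ equals $\bar G$ plus a quadratic with Hessian $M^+$. Its gradient $\nabla\Phi(w)=(\sum_k\omega_k\theta_k)\nabla\phi(w)$ is known.

> **Algorithm 3** `Build`$(c,t,x,\varrho)$, called from level $j$
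>
> 1. Set $M'=t\tau^2M^+$, $\Lambda'=t\Lambda$, $R'=9\varrho/8$ and $\ell'=\Lambda'\max\{h_{j+1},1\}$.
> 2. If $\kappa_j\ge m$, compute $v=\nabla\bar G(x)-\nabla\bar G(w)$ and $\pi_i'=c_0\pi_i+\delta_i(x)/(\beta\Lambda')$. Otherwise sample $C\tau^2\kappa_j\iota$ agents with probabilities proportional to $\pi_i$. Let $v$ be the median-of-means of $(\bar\pi/\pi_i)(\nabla G_i(x)-\nabla G_i(w))$, and set $\pi_i'=C\pi_i$.
> 3. If $h_j\le1$, set $P'=K_{j+1}\nu_{j+1}^2M'$. Otherwise sample $Ch_j\iota$ agents uniformly. Let $\hat X$ be the average of their matrices
> $$X_i=\big(c_0H_i^{>\ell}+\nabla^2G_i(x)^{>\ell'}\big)^{\le4c_0t\ell},$$
> and set $P'=18\hat X+CK_j\nu_{j+1}^2M'$.
> 4. Return the task with the primed data, components $G_i$, point $x$ and objective $\phi'=\Psi_{c,t}+\langle e,\cdot\rangle$, where $e=v-\nabla\bar G(x)+\nabla\bar G(w)$.

Although $e$ is unknown, the gradient of $\phi'$ at $x$ is known:

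$$\nabla\phi'(x)=\nabla\Phi(w)+v+M^+(x-w)+(t\tau^2-1)M^+(x-c).$$

> **Algorithm 4** BRAID
>
> 1. Set $A=\nabla^2f(x^0)+DI$ and $x=x^1=x^0-A^{-1}\nabla f(x^0)$.
> 2. For $k=\lceil\log_2(3Q)\rceil,\dots,0$:
>    - Set $M_k=2^kA/(3Q)$ and $F_k=f+\frac12\|\cdot-x^1\|_{M_k}^2$.
>    - Set $x\leftarrow$ `Accelerate`$(F_k,M_k,x,\sqrt{2^{k+2}\epsilon},\tau_0,1/S)$. To refine, apply `Halve` successively to the level-0 tasks for $\Psi_{c,t}$ with bounds $R_t,R_t/2,\dots$ and $\Lambda=t\tau_0^2\nu_0^2\,2^kD/(3Q)$, computing the initial gradients exactly.
> 3. Broadcast $x$.

### 3.3 Convergence Analysis

The first lemma reduces a problem to about $\tau$ subproblems. At $t=1$, each has $\tau^2$ times the strong convexity and $1/\tau$ times the initial gap.

**Lemma 1.** *Let $\tau\ge2$, $\eta\le1/2$, $\nabla^2\Phi\succeq M$ and $\mathcal E_\Phi(w)\le R$. Suppose $\nabla^2\Phi(x)\preceq SM$ whenever $\|x-x_\Phi\|_M\le3R$. Then Algorithm 1 returns a point with $\mathcal E_\Phi\le\eta R$ after $\mathcal O(\tau\log(4/\eta)\log(4S))$ refinements. Each refinement starts with*

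$$\mathcal E_{\Psi_{c,t}}(x)\le R_t/2,\qquad\min\Psi_{c,t}-\min\Phi\le3tR^2.\tag{3.2}$$

*If $\eta\le1/S$, it also starts with $\Gamma_{\Psi_{c,t}}(x)\le R_t^2/4$.*

The next two lemmas show that the recursion is valid.

**Lemma 2.** *Consider a level-$j$ task with $j<J$. Suppose $1\le t\le4S$, (3.2) holds, $\mathcal E_{\Psi_{c,t}}(x)\le\varrho$, and $\eta R_t/(400\tau)\le\varrho\le R_t/2$. Then, except with probability $2de^{-\iota}$, Algorithm 3 returns a level-$(j+1)$ task with $\|e\|_{M'^{-1}}\le\varrho/8$.*

**Lemma 3.** *If no call to Algorithm 3 fails, Algorithm 2 returns a point with $\mathcal E_\phi\le R/2$. At level 0, this point also satisfies $\Gamma_\phi\le R^2/8$.*

Let $\hat{\mathcal O}$ hide a factor $e^{\mathcal O(\sqrt{\log Z\log\log Z})}\log(d/\zeta)$.

**Theorem 1 (main result).** *Under Assumptions 1–3, let $N\ge m$ and $\zeta\in(0,1/2)$. With probability at least $1-\zeta$, BRAID gives all agents a point with $f(x)-f(x^*)\le\epsilon$ using*

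- *$\hat{\mathcal O}(m+\min\{N,Q^{2/7}\})$ local Hessian calls,*
- *$\hat{\mathcal O}(m+m^{5/7}Q^{2/7}+m^{2/3}Q^{1/3}N^{-1/6})$ local first-order calls, and*
- *$\hat{\mathcal O}\big((Q^{2/7}+Q^{1/3}N^{-1/6})/\sqrt\alpha\big)$ communication rounds.*

*For $N=m+Q^{2/7}$, these bounds are $\hat{\mathcal O}(m+Q^{2/7})$, $\hat{\mathcal O}(m+m^{5/7}Q^{2/7})$ and $\hat{\mathcal O}(Q^{2/7}/\sqrt\alpha)$.*

**Corollary 2.** *Suppose also that $f$ is $\mu$-strongly convex. Then a point within distance $\varepsilon$ of $x^*$ can be found at the costs of Theorem 1 with $Q=8\max\{1,LD/\mu\}$, plus $\mathcal O(\log\log(4+\mu/(L\varepsilon)))$ full Newton steps.*

## 4 Discussion for the Optimality

We use the decentralized form of the zero-respecting model [5]. Take $x^0=0$. Each agent has a set of known coordinates, initially empty, which must contain the supports of its queries and its output.

- A first-order call adds the support of the gradient.
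- A Hessian call adds the indices of the nonzero rows.
- A communication round adds the sets of all neighbors.

All decisions may be randomized and adaptive. Message size and local computation are unrestricted. BRAID belongs to this class, since spectral truncation and its linear solves introduce no new coordinates.

**Theorem 3.** *Let $m\ge2$ and $Q\ge C$. Suppose a zero-respecting algorithm uses at most $T$ rounds, $N_1$ first-order calls and $N_2$ Hessian calls in a dimension $d\ge Cm(T+N_1+N_2+Q)$. Suppose it returns an $\epsilon$-suboptimal point with probability above $1/2$ on every instance satisfying Assumptions 1 and 2. Then*

$$N_2\ge m,\qquad N_1+N_2=\Omega\big(m+m^{5/7}Q^{2/7}+m^{2/3}Q^{1/3}N_2^{-1/6}\big).$$

*Moreover, for every divisor $p\ge2$ of $m$ there is a network with $\alpha=\Theta(p^{-2})$ on which*

$$T=\Omega\big((Q^{2/7}+Q^{1/3}N_2^{-1/6})/\sqrt\alpha\big).$$

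Theorems 1 and 3 match for every budget, and they give two different thresholds. The optimal total number of calls is reached with $m+(Q/m)^{2/7}$ Hessians. The optimal number of rounds is reached with $m+Q^{2/7}$.

For $m=1$, Theorem 1 recovers the trade-off of [21] with a larger overhead. Block chains were used for lower bounds in [21]. We combine them with direct sums [19] and distant groups of agents [16].

## 5 Conclusion

We determined the joint complexity in local Hessians, total oracle calls and communication for convex functions with Lipschitz Hessians. Optimal communication needs only about one new local Hessian per iteration, regardless of the size of the network.

The result is theoretical and has three limitations. The overhead is subpolynomial but not polylogarithmic. The lower bounds assume the zero-respecting model. The algorithm averages over a spanning tree, and we have not analyzed it with inexact gossip.

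---

Appendix A analyzes the acceleration. Appendix B proves the three facts of Section 3.1. Appendices C and D analyze the recursion, Appendix E counts its cost, and Appendix F proves the lower bounds.

## A Proof of Lemma 1

Change variables so that $M=I$, and assume $\min\Phi=0$. Put $s=\tau^2-1$ and $\eta'=\eta/(400\tau)$. The function $\Psi_{c,t}$ is $t\tau^2$-strongly convex, so a refined point is within $\varepsilon=\eta'r_0$ of its minimizer.

**An exact step.** Let $y$ minimize $\Psi_{c,1}$. Put $\rho=\|c-y\|$ and $g=\nabla\Phi(y)=s(c-y)$. Strong convexity and $\|u-y\|^2\ge\frac12\|u-c\|^2-\rho^2$ give

$$\Phi(u)\ge\Phi(y)+\frac{\|g\|^2}{2s}+\langle g,u-c\rangle+\frac14\|u-c\|^2.\tag{A.1}$$

For $z^+=(1-\theta)z+\theta c-2\theta g$, convexity of the squared norm gives

$$\tfrac14\|z^+-x_\Phi\|^2\le\tfrac{1-\theta}4\|z-x_\Phi\|^2+\tfrac\theta4\|c-x_\Phi\|^2-\theta\langle g,(1-\theta)z+\theta c-x_\Phi\rangle+\theta^2\|g\|^2.$$

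Combine this with (A.1) at $u=x$ and $u=x_\Phi$, weighted by $1-\theta$ and $\theta$. The inner products cancel because $x+\theta z=(1+\theta)c$. Since $\theta^2\le1/(4s)$, the function $V(x,z)=\Phi(x)+\frac14\|z-x_\Phi\|^2$ satisfies

$$V(y,z^+)\le(1-\theta)V(x,z)-s\rho^2/4.\tag{A.2}$$

**Errors.** Let $(\tilde x,\tilde z)$ be the computed state before iteration $k$. Let $x$ be the exact minimizer that $\tilde x$ approximates, with $x=w$ initially. Put $z=\tilde z+(\tilde x-x)/\theta$ and $V_k=V(x,z)$.

The pair $(x,z)$ has the same center $c$ as the computed state. The next value of $z$ differs from $z^+$ by at most $(2/\theta+2\theta s)\varepsilon\le5\tau\varepsilon$. Hence

$$\sqrt{V_{k+1}}\le\sqrt{(1-\theta)V_k-s\rho_k^2/4}+3\tau\varepsilon.$$

Since $V_0\le3R^2/4$, we get $\sqrt{V_k}\le0.87Re^{-k/(4\tau)}+0.03\eta R\le R$. Squaring the recursion and summing gives $s\sum_k\rho_k^2\le CR^2$.

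In the last iteration $V_k\le\eta^2R^2/16$. By (A.2), $\min\Psi_{c,1}\le2V_k$. Since $\Phi\le\Psi_{c,1}$, the output has $\mathcal E_\Phi\le\eta R$.

In every iteration, $\|c-x_\Phi\|\le2R$ and

$$\min\Psi_{c,t}\le\Phi(y)+t\tau^2\rho^2/2\le3tR^2.$$

**Starting points.** Let $u_t$ minimize $\Psi_{c,t}$. Standard properties of proximal maps give $\|u_t-c\|\le\rho$ and $\|u_t-x_\Phi\|\le2R$.

At $t=4S$ we have $\|\nabla\Psi_{c,t}(c)\|/(\sqrt t\,\tau)\le2SR/(\sqrt t\,\tau)\le R_t/2$. This bounds both $\mathcal E$ and $\Gamma$ as required.

Now let $x$ be refined for $t$, and let $t'\ge7t/8$ be the next value. With $a=(t-t')\tau^2$, the choice of $\xi$ gives

$$\frac{a\max\{\|u_t-c\|,\|x-c\|\}}{\sqrt{t'}\,\tau}\le\frac{R_{t'}}7.$$

The function $\Psi_{c,t}-\frac a2\|\cdot-u_t\|^2$ is $t'\tau^2$-strongly convex and is minimized at $u_t$. Its gap at $x$ is at most that of $\Psi_{c,t}$. It differs from $\Psi_{c,t'}$ by an affine function whose slope has norm $a\|u_t-c\|$. Thus (2.1) yields

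$$\mathcal E_{\Psi_{c,t'}}(x)\le\eta'R_t+R_{t'}/7\le R_{t'}/2.$$

Also $\|\nabla\Psi_{c,t'}(x)\|\le(S+t\tau^2)\varepsilon+a\|x-c\|$. If $\eta\le1/S$, this is at most $\sqrt{t'}\,\tau R_{t'}/2$, which gives the bound on $\Gamma$.

**Count.** Iteration $k$ makes $\mathcal O((1+\rho_k/r_0)\log(4S))$ refinements. If there are $b$ iterations, Cauchy–Schwarz gives $\sum_k\rho_k/r_0\le C\sqrt{b\tau}\le Cb$. ∎

## B Inequalities for Convex Functions with Lipschitz Hessians

**Lemma 4.** *Let $g\in\mathcal C$. For $w,u\in\mathbb R^d$, put $H=\nabla^2g(w)$, $r=\|u\|$, $\xi=\nabla g(w+u)-\nabla g(w)$, $B=B_g(w,w+u)$ and $b=\langle\xi,u\rangle\ge B$. Then:*

*(a) $\langle\xi,v\rangle^2\le3B\,(H[v]+B^{1/3}\|v\|^2)$ for all $v$.*

*(b) $H^{>\ell}[u]\le14(1+r/\ell)\,b$ for all $\ell>0$.*

*(c) $b\le2B/\theta+\theta^2r^3$ for all $0<\theta\le1/2$.*

*Proof.* (a) Bound $g(w+v)$ from below by the tangent at $w+u$, and from above by Taylor's formula at $w$. This gives

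$$\langle\xi,v\rangle\le B+\tfrac12H[v]+\tfrac16\|v\|^3.$$

Apply this to $\pm\sigma v$ with $\sigma=\min\{\sqrt{B/H[v]},B^{1/3}/\|v\|\}$. If $B=0$, let $\sigma\to0$.

(b) If $b\ge r^3$, then $H[u]\le b+r^3/2\le2b$. Assume therefore that $b<r^3$.

The function $z\mapsto B_g(z+u,z)$ is nonnegative and is at most $b$ at $z=w$. Its gradient $\int_0^1(\nabla^2g(z+su)-\nabla^2g(z))u\,ds$ is $2r$-Lipschitz. Therefore

$$\|\xi-Hu\|^2\le4rb.$$

(A second-order self-bounding inequality is also central to [20].)

Let $v$ be the projection of $u$ onto the range of $H^{>\ell}$, and let $Y=H^{>\ell}[u]$. Then $Y=H[v]=\langle Hu,v\rangle$ and $\|v\|^2\le Y/\ell$. By (a),

$$Y^2\le2\langle\xi,v\rangle^2+8rb\|v\|^2\le6b(1+r/\ell)Y+8rbY/\ell.$$

(c) The function $\psi(s)=\nabla^2g(w+su)[u]$ is nonnegative and $r^3$-Lipschitz. We have $b=\int_0^1\psi$ and $B=\int_0^1s\psi(s)\,ds$. The claim follows from $\int_\theta^1\psi\le B/\theta$ and $\int_0^\theta\psi\le\int_\theta^{2\theta}\psi+\theta^2r^3$. ∎

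**Lemma 5.** *For a sufficiently large absolute constant $c_0$ and all $x$, we have $\nabla^2G_i(x)\preceq c_0H_i+\delta_i(x)I$.*

*Proof.* Fix $k<n$, and write $\sigma=\sigma_k$ and $\gamma=\gamma_{ik}$. By convexity,

$$g_i(y_k\pm v)\le\sigma g_i(w\pm v/\sigma)+(1-\sigma)g_i(y_{k+1}).$$

Add the two inequalities and apply Taylor's formula on both sides:

$$\nabla^2g_i(y_k)[v]\le\frac{H_i[v]}\sigma+2\gamma+\frac{2\|v\|^3}{3\sigma^2}.$$

Take $\|v\|=(\gamma\sigma^2)^{1/3}$, or let $v\to0$ if $\gamma=0$. This gives

$$\nabla^2g_i(y_k)\preceq\sigma_k^{-1}H_i+3\sigma_k^{-4/3}\gamma_{ik}^{1/3}I.$$

Since $\sigma_k\ge2^{-k-7}$ and $\omega_k\le8^{-k}$, we have $\sum_k\omega_k\sigma_k^{-2}\le C$. Hölder's inequality then gives

$$\sum_{k<n}\omega_k\sigma_k^{-4/3}\gamma_{ik}^{1/3}\le C\Big(\sum_{k<n}\omega_k\gamma_{ik}\Big)^{1/3}.$$

For the last point, use $\nabla^2g_i(y_n)\preceq H_i+\|x-w\|I$. Summing with the weights $\omega_k\theta_k^2\le\omega_k$ proves the claim. ∎

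**Lemma 6.** *If $0\preceq A\preceq Y\preceq2A+\frac\lambda2I$, then $Y\preceq8A+9Y^{\le\lambda}$.*

*Proof.* Split $v=v_1+v_2$ along the eigenspaces of $Y$ with eigenvalues above $\lambda$ and at most $\lambda$. Then $Y[v_1]\le2A[v_1]+\frac12Y[v_1]$. Hence

$$Y[v_1]\le4A[v-v_2]\le8A[v]+8Y[v_2].$$

Add $Y[v_2]=Y^{\le\lambda}[v]$ to both sides. ∎

## C Proof of Lemma 2

The construction in Algorithm 2 gives

$$\mathcal E_\Phi(w)\le R,\qquad \Lambda I\preceq\nu_j^2M^+,\qquad \mathcal H\preceq c_1K_j\nu_j^2M^+,\qquad H_i\preceq\pi_i\kappa_jM^+.\tag{C.1}$$

The first relation holds because $\Phi(w)=\phi(w)$ and $\Phi\ge\min\phi$. At level 0, the last follows from $H_i\preceq H_i^{>\beta\Lambda}+\beta\Lambda I\preceq\kappa_0(E+M)$.

We will also use

$$\nu_{j+1}^2M'=t\nu_j^2M^+\succeq\Lambda'I,\qquad \kappa_{j+1}M'=t\kappa_jM^+\succeq\beta\Lambda'I.$$

**The certificates are small.** By (3.2), $\Phi(x)-\min\Phi\le4tR^2$. The average $\frac1m\sum_i\gamma_{ik}$ is a Jensen gap of $\bar g$. It is at most the corresponding Jensen gap of $\phi$, and hence at most $R^2/2+\phi(y_{k+1})-\min\phi$. Since $\omega_k=8\omega_{k+1}$,

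$$\frac1m\sum_i\sum_{k<n}\omega_k\gamma_{ik}\le\frac{R^2}2+8(\Phi(x)-\min\phi)\le CtR^2.$$

Moreover $\|x-w\|_{M^+}\le4\sqrt t\,R$. By (T1), $\|x-w\|\le4\sqrt t\,\nu_jh_j^{1/6}R^{2/3}\le Z^{\mathcal O(1)}R^{2/3}$. Our choice of $n$ therefore ensures $\omega_n\|x-w\|\le R^{2/3}$. Writing $\delta_i=\delta_i(x)$, we obtain

$$\frac1m\sum_i\delta_i^3\le CtR^2\le Ct\Lambda^3h_j.\tag{C.2}$$

**Condition (T3).** Let $H_i'=\nabla^2G_i(x)$. Lemma 5 and (C.1) give

$$H_i'\preceq\big(c_0\pi_i+\delta_i/(\beta\Lambda')\big)\kappa_{j+1}M'.$$

By (C.2) and (3.1), $\bar\delta\le C\beta\Lambda'$. If $\kappa_j<m$, the same relations give $\max_i\delta_i\le C\beta\Lambda'$. Both choices of $\pi_i'$ are thus valid, and $\bar\pi'\le CK_j\le K_{j+1}$.

**The gradient error and condition (T1).** If $\kappa_j\ge m$, then $e=0$. Otherwise $j\ge1$, so $\varrho\ge R_t/(1600\tau)$.

For $y\in\{w,x\}$, put $B_i=B_{G_i}(y,x_\Phi)$. Then $\bar B\le4tR^2$, so (3.1) gives $B_i^{1/3}\le C\beta\Lambda'$. Hence $\nabla^2G_i(y)+B_i^{1/3}I\preceq Ct\pi_i\kappa_jM^+$, and Lemma 4(a) yields

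$$\|\nabla G_i(y)-\nabla G_i(x_\Phi)\|_{(M^+)^{-1}}^2\le Ct\pi_i\kappa_jB_i.$$

Each sampled vector has mean $\nabla\bar G(x)-\nabla\bar G(w)$. By the triangle inequality, its second moment is

$$\frac{\bar\pi}m\sum_i\frac{\|\nabla G_i(x)-\nabla G_i(w)\|_{M'^{-1}}^2}{\pi_i}\le\frac{CK_jt\kappa_jR^2}{\tau^2}\le C\kappa_jR_t^2.$$

Proposition 1(b) gives $\|e\|_{M'^{-1}}\le\varrho/8$. By (2.1), $\mathcal E_{\phi'}(x)\le R'$. Also $R'^2\le tR^2/\tau\le\Lambda'^3h_{j+1}$, which completes (T1).

**Condition (T2).** Put $A_i=c_0H_i^{>\ell}$ and $\mathcal H'=\frac1m\sum_i(H_i')^{>\ell'}$. Then

$$H_i'\preceq A_i+(c_0\ell+\delta_i)I,\qquad \bar A\preceq CK_j\nu_{j+1}^2M'.$$

If $h_j\le1$, then $\ell=\Lambda$ and $\bar\delta\le C\Lambda'$. Thus $\mathcal H'\preceq K_{j+1}\nu_{j+1}^2M'=P'$. This case includes $j=J-1$.

Suppose $h_j>1$. Put $Y_i=A_i+(H_i')^{>\ell'}$ and $\lambda=4c_0t\ell$, so that $X_i=Y_i^{\le\lambda}$. There are two cases.

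- If $\delta_i\le c_0t\ell$, Lemma 6 gives $Y_i\preceq8A_i+9X_i$.
- Otherwise $Y_i\preceq2A_i+2\delta_iI\preceq2A_i+2\delta_i^3(t\ell)^{-2}I$.

Average over $i$, and use (C.2) and $\ell=\Lambda h_j$:

$$\mathcal H'\preceq8\bar A+9\bar X+C\Lambda'I,\qquad \bar X\preceq\bar A+\mathcal H'.$$

Since $\lambda/\Lambda'=4c_0h_j$, Proposition 1(a) gives $\bar X\preceq2\hat X+\Lambda'I$ and $\hat X\preceq2\bar X+\Lambda'I$. Consequently

$$\mathcal H'\preceq P'\preceq CK_j(\mathcal H'+\nu_{j+1}^2M').$$

None of the constants $C$ in this proof depends on $c_2$. A sufficiently large $c_2$ therefore gives (T2). ∎

## D Proof of Lemma 3

We use downward induction on $j$. Put $u=x_\phi-w$ and $r=\|u\|$. By (T1),

$$\|u\|_M\le R,\qquad r\le\nu_jR/\sqrt\Lambda\le\Lambda\nu_j\sqrt{h_j}.\tag{D.1}$$

**The last level.** Here $\nu_J=1/\tau$ and $\ell=\Lambda$. On the ball $\|x-w\|_M\le2R$, condition (T2) and the Lipschitz property give

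$$\nabla^2\bar g(x)\preceq P+3\Lambda I\preceq(K_J+3)\tau^{-2}M\preceq M/4.$$

The output $x^+$ satisfies $x^+-x_\phi=M^{-1}(\nabla\bar g(x_\phi)-\nabla\bar g(w))$. Hence $\|x^+-x_\phi\|_M\le R/4$ and $\mathcal E_\phi(x^+)\le\sqrt{5/4}\,R/4\le R/2$.

**The added regularizer is small at the solution.** Let $j<J$ and $\hat h=\max\{h_j,1\}\le\nu_j$. Put $b=\langle\nabla\bar g(x_\phi)-\nabla\bar g(w),u\rangle$. We have $B_{\bar g}(w,x_\phi)\le R^2/2$. Lemma 4(c) with $\theta=1/(2\nu_j)$, together with (D.1), gives

$$b\le2\nu_jR^2+\frac{r^3}{4\nu_j^2}\le3\nu_j\sqrt{\hat h}\,R^2.$$

Also $1+r/\ell\le2\nu_j/\sqrt{\hat h}$. Averaging Lemma 4(b) over $i$ gives $\mathcal H[u]\le84\nu_j^2R^2$. Thus $P[u]\le85K_j\nu_j^2R^2$.

At level 0 we have the stronger bound $b\le\Gamma_\phi(w)\le R^2/2$. Lemma 4(b) and (3.1) then give

$$E[u]\le\frac{14m}{\kappa_0}\Big(1+\frac{\nu_0\sqrt{h_0}}\beta\Big)\frac{R^2}2\le14R^2.$$

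Since $1-\vartheta\le1/32$ and $c_1=10^4$, at every level $j<J$ we obtain

$$U[u]\le R^2/16.\tag{D.2}$$

**Lemma 1 applies.** We have $\nabla^2\Phi(x)\preceq M^++\mathcal H+(\ell+\|x-w\|)I$. By (C.1) and (T1), this is at most $Z^{\mathcal O(1)}M^+\preceq SM^+$ on the required ball.

Consider one step of a refinement, starting from $\mathcal E_{\Psi_{c,t}}\le\varrho$. Lemma 2, the induction hypothesis and (2.1) give the new bound $9\varrho/16+\varrho/8\le3\varrho/4$. All refinements are therefore correct, and step 4 produces $x$ with $\mathcal E_\Phi(x)\le\eta R$.

**The output.** Normalize $\min\phi=0$, and write $y_k=y_k(x)$. By convexity and (D.2), $\Phi(x_\phi)\le R^2/128+R^2/32$. Since $\eta\le1/4$ and $\omega_0\ge7/8$,

$$\phi(y_0)\le\frac{\Phi(x)}{\omega_0}\le\frac87\cdot\frac{9R^2}{128}\le\frac{R^2}8.$$

This proves $\mathcal E_\phi(y_0)\le R/2$.

At level 0, use $\sum_k\omega_k\theta_k\nabla\phi(y_k)=\nabla\Phi(x)-U(x-w)$ and $\theta_k(y_k-x)=(1-\theta_k)(w-y_k)$ to write

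$$\sum_k\omega_k\theta_k\Gamma_\phi(y_k)=\langle\nabla\Phi(x),x-x_\phi\rangle-\langle U(x-w),x-x_\phi\rangle+\sum_k\omega_k(1-\theta_k)\langle\nabla\phi(y_k),w-y_k\rangle.$$

We bound the three terms separately.

- The first is at most $4S\eta R^2=R^2/100$, because $\|x-w\|_{M^+}$ and $\|u\|_{M^+}$ are at most $2R$.
- The second is at most $U[u]/4\le R^2/64$.
- The third is at most $\phi(w)/64\le R^2/128$, by convexity.

All summands on the left are nonnegative, and $\omega_0\theta_0>0.86$. Hence $\Gamma_\phi(y_0)\le R^2/8$. ∎

## E Proofs of Theorem 1 and Corollary 2

**Initialization.** Write $\nabla f(x^0)=\nabla^2f(x^0)(x^0-x^*)+e$ with $\|e\|\le D^2/2$. Then $x^1-x^*=A^{-1}(D(x^0-x^*)-e)$, so

$$\|x^1-x^*\|_A^2\le9D^3/4,\qquad\|x^1-x^*\|\le3D/2.$$

Between $x^1$ and $x^*$ we have $\nabla^2f\preceq\frac52A$. Thus $f(x^1)-f(x^*)\le3D^3=3Q\epsilon$. Also $0\le\min F_k-f(x^*)\le\frac38\,2^k\epsilon$.

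**Correctness.** We show by induction that stage $k$ starts with $F_k(x)-f(x^*)\le2^{k+1}\epsilon$ and ends with $F_k(x)-f(x^*)\le2^k\epsilon$. The starting condition holds at the first stage by the bound above. It holds at later stages because $F_k\le F_{k+1}$.

Put $R^2=2^{k+2}\epsilon$ and $\mu_k=2^kD/(3Q)$. Then $M_k\succeq\mu_kI$ and $R^2=12D^2\mu_k\le108Q^2\mu_k^3$. The ball in Lemma 1 lies within $CD$ of $x^0$, so on it $\nabla^2F_k\preceq CQM_k\preceq SM_k$.

Lemma 1 with $\eta=1/S$ supplies the bound on $\Gamma$ required by a level-0 task. The first condition in (T1) holds by the choice of $\Lambda$. Since $\nu^6h=Q^2$ and $\tau_0\nu_0\ge3\nu$,

$$\Lambda^3h_0\ge729\,t^3Q^2\mu_k^3/\tau_0\ge R_t^2.$$

The level-0 tasks are therefore valid, and Lemma 3 allows `Halve` to be repeated. The stage ends with $\mathcal E_{F_k}\le R/2$, which proves the induction step. At $k=0$ we obtain $f(x)-f(x^*)\le\epsilon$.

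**Number of tasks.** By Lemma 1 there are $\mathcal O(\tau_0\log^4Z)$ level-0 tasks. Each task creates at most $C\tau\log^3Z$ tasks at the next level. Evaluating $G_i$ or one of its derivatives at level $j$ takes $(n+1)^{j+1}$ calls to $f_i$.

Since $J=\mathcal O(1+\log Z/\log\tau)$,

$$\tau^{\mathcal O(1)}(C\log Z)^{\mathcal O(J)}=e^{\mathcal O(\sqrt{\log Z\log\log Z})}.$$

Up to this factor, level $j$ makes $\tau_0\tau^j$ calls to Algorithm 3.

Lemma 2 holds conditionally on the past. A union bound over the $Z^{\mathcal O(1)}$ calls up to the first failure gives failure probability at most $\zeta$. We stop the algorithm if it exceeds the counts above.

**Communication.** Each task uses $\mathcal O(1)$ exchanges besides those of its subtasks. Samples are drawn by descending the tree, using subtree sums of the weights. The total is $\hat{\mathcal O}(\tau_0\nu_0)=\hat{\mathcal O}(\nu)$ exchanges.

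**Hessian calls.** The full passes at level 0 and the samples cost

$$\hat{\mathcal O}\Big(\tau_0m+\sum_j\tau_0\tau^jh_j\Big)=\hat{\mathcal O}(m+h).$$

**First-order calls.** A call to Algorithm 3 from level $j$ costs $\hat{\mathcal O}(\min\{m,\kappa_j\})\le\hat{\mathcal O}(\nu_j\sqrt{m\beta})$. The total is

$$\hat{\mathcal O}(\tau_0\nu_0\sqrt{m\beta})=\hat{\mathcal O}\big(m^{2/3}\nu+m^{5/7}\nu^{6/7}h^{1/7}+m+h\big).$$

Finally, $\nu^{6/7}h^{1/7}=Q^{2/7}$ and $h\le\nu=\max\{Q^{2/7},Q^{1/3}N^{-1/6}\}$. This proves Theorem 1. ∎

**Proof of Corollary 2.** Accuracy $\mu D^2/8$ halves the distance bound. After $\lceil\log_2Q\rceil$ restarts, with the failure probability divided among them, the distance is at most $\mu/L$. From there, Newton steps satisfy $\|x^+-x^*\|\le\frac L{2\mu}\|x-x^*\|^2$. ∎

## F Proof of Theorem 3

**Block chains.** In this section $n=bk$ for positive integers $b$ and $k$. Fix $\rho>0$ and the constant $x_0=\rho/\sqrt n$. For $x\in\mathbb R^n$, define the links $t_j=x_{j-1}-x_j$ for $1\le j\le n$. Divide them into $b$ consecutive blocks of length $k$.

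For a family $\mathcal I$ of disjoint sets, each contained in a block, put

$$\chi_{\mathcal I}(x)=\frac L{48}\sum_{I\in\mathcal I}\|t_I\|^3.$$

The function $\|\cdot\|^3/6$ has a 1-Lipschitz Hessian [15], and the difference map has norm at most 2. Thus $\chi_{\mathcal I}$ satisfies Assumption 1. It vanishes at $(x_0,\dots,x_0)$, which has norm $\rho$.

If $x_n=0$, then $\sum_jt_j=x_0$. If in addition $\mathcal I$ partitions the links into at most $2b$ sets, Hölder's inequality gives

$$\chi_{\mathcal I}(x)\ge\frac{L\rho^3}{192\,n^3\sqrt b}.\tag{F.1}$$

Suppose a query is supported on the first $j$ coordinates. A first-order call can add only coordinate $j+1$, and only if the queried function contains link $j+1$. A Hessian call can add coordinates only up to $\max I\le j+k$, for sets $I$ that meet $\{1,\dots,j+1\}$.

**Every agent needs a Hessian.** Give each agent its own $n=N_1+1$ coordinates and the quadratic $a\sum_jt_j^2$, with $\rho=D/\sqrt m$. An agent that makes no Hessian call cannot reach its last coordinate. The error is then at least $ax_0^2/(mn)$, which exceeds $\epsilon$ for large $a$. Hence $N_2\ge m$.

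**The term $m^{5/7}Q^{2/7}$.** We may assume $Q\ge Cm$, since otherwise this term is $\mathcal O(m)$. Take $k=1$ and $\rho=D$. Assign each link to an independent uniformly random agent. By (F.1), we can choose $n=\Theta((Q/m)^{2/7})$ so that success requires reaching coordinate $n$.

Once coordinate $j$ is reached, the answers so far are independent of the owners of later links. Advancing requires a call to the owner of link $j+1$. Conditionally on the past, finding it takes at least $m/2$ calls with probability at least $1/2$.

With probability at least $1/2$, the whole chain therefore takes at least $mn/4$ calls. Hence $N_1+N_2\ge mn/4$.

**The term $m^{2/3}Q^{1/3}N_2^{-1/6}$.** Put $N_+=N_1+N_2$. Give each agent a complete block chain on its own coordinates, with

$$\rho=D/\sqrt m,\qquad b=\lceil8N_2/m\rceil,\qquad k=\lceil N_+/N_2\rceil.$$

The total progress over all chains is at most $N_1+kN_2\le mn/4$. At least $3m/4$ chains therefore remain unfinished. Since $b\le9N_2/m$ and $n\le18N_+/m$, inequality (F.1) gives

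$$\epsilon\ge\frac{LD^3m^2}{CN_+^3\sqrt{N_2}}.$$

Rearranging proves the claim.

**Communication.** Arrange the agents in $p$ equal layers. Connect agents in the same or adjacent layers. Let $\mathcal L_p$ be the Laplacian of the path on $p$ vertices. The matrix $W=(I-\mathcal L_p/4)\otimes\frac pm\mathbf 1\mathbf 1^\top$ satisfies Assumption 3 with $\alpha=\Theta(p^{-2})$.

Take $\rho=D$. Agents in the first $\lceil p/4\rceil$ layers hold $\chi_{\mathcal I}$, where $\mathcal I$ contains the set of odd links of each block. Agents in the last $\lceil p/4\rceil$ layers hold the corresponding function for the even links. All other agents hold zero. By (F.1), a point with $x_n=0$ has error at least $LD^3/(768n^3\sqrt b)$.

The two groups are at distance $\Delta\ge p/4$. Divide the $T+1$ computation phases into $T'=\lceil(T+1)/\Delta\rceil$ windows of at most $\Delta$ phases. A discovery by one group cannot reach the other within the same window.

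A group can advance only to indices of its own parity. Within one window it therefore advances at most once by a first-order call, and by at most $k$ for each Hessian call. If $k=1$, it advances at most once in total. Success thus requires $n\le T'+kN_2$, and it requires $n\le T'$ when $k=1$.

Taking $k=1$ and $b=T'+1$ gives $T'=\Omega(Q^{2/7})$.

If $N_2\le T'$, take $b=2N_2$ and $k=\lceil(T'+1)/N_2\rceil$. Then $T'+kN_2<n\le4T'$, which gives $T'=\Omega(Q^{1/3}N_2^{-1/6})$. If $N_2>T'$, this bound already follows from the previous one.

For $Q\ge C$ we have $T'\ge2$. Hence $T\ge\Delta(T'-1)=\Omega(T'/\sqrt\alpha)$, which completes the proof. ∎
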